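# On the doubly exponential dimension of inner-product embedding for Wasserstein similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Siamese models based on indefinite inner products are universal approximators of similarity functions. We ask how many features they need for the Wasserstein distance between distributions on the unit ball of $\mathbb R^p$. For every $p\ge2$, the answer at accuracy $\varepsilon$ is $\exp(\varepsilon^{-\Theta(p)})$, once $\varepsilon$ is polynomially small in $p$. A lookup table is therefore optimal up to the constant in the top exponent. The lower bound allows arbitrary feature maps and unlimited precision, and it holds even when the model only has to rank distances. For clouds of $N$ points in dimension $O(\log N)$, accuracy $1/\mathrm{polylog}\,N$ already requires $\exp(N^{\Omega(1)})$ features. It also requires $N^{\Omega(1)}$ bits of interactive communication. The proof rests on two random networks whose flows differ although their tree statistics agree up to exponential size.

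## 1 Introduction

Graph embedding replaces related objects by feature vectors, so that their association can be read from an inner product. Many such objects are distributions: a document is a cloud of word vectors, and an image is a cloud of local descriptors. Their standard dissimilarity is the Wasserstein distance. It has been used both as a target for siamese networks (Courty et al., 2018) and as an embedding geometry (Frogner et al., 2019).

Okuno and Shimodaira (2018) proposed that one inner-product model could replace such specialized geometries. They extended the inner product similarity (IPS) to the shifted IPS (SIPS), which approximates conditionally positive definite (CPD) similarities. They then introduced the Minkowski IPS (MIPS) to go further. The Wasserstein distance was one of their two main examples. Kim et al. (2019) later established universality for indefinite inner products.

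For this proposal, the decisive quantity is the number of features. Okuno et al. (2019) gave error rates for regular kernels on finite-dimensional domains, but these do not cover a space of distributions. We show that, for the Wasserstein distance, the number is doubly exponential in the ground dimension.

This paper makes three contributions.

1. We determine the double logarithm of the required dimension up to an absolute constant factor. The result covers IPS, SIPS, MIPS and asymmetric two-tower models, with any increasing link function.
2. We prove a lower bound of $\exp(N^{\Omega(1)})$ for $N$-point clouds at inverse-polylogarithmic accuracy. No single point affects the answer at this accuracy.
3. We deduce a polynomial communication lower bound for approximating the earth mover's distance within a factor $1+1/\mathrm{polylog}\,N$, with any number of rounds.

Section 2 defines the models, and Section 3 reviews earlier results. Section 4 states the theorems and explains the construction. Section 5 concludes. Appendix A treats communication, and Supplement B contains the remaining proofs.

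## 2 Background: Similarity models and their dimension

Let $\mathcal P_p$ be the set of Borel probability measures on the closed unit ball of $\mathbb R^p$. Fix $q\in[1,\infty)$ and write

$$d_W(\mu,\nu)=\Big(\inf_\pi\int\|z-z'\|_2^q\,d\pi(z,z')\Big)^{1/q},$$

where $\pi$ ranges over couplings of $\mu$ and $\nu$. A *cloud of size $N$* is the uniform measure on a list of $N$ points, with repetitions allowed.

The three models are

$$
\begin{aligned}
\text{IPS:}\quad&\langle f(\mu),f(\nu)\rangle,\\
\text{SIPS:}\quad&\langle f(\mu),f(\nu)\rangle+u(\mu)+u(\nu),\\
\text{MIPS:}\quad&\langle f(\mu),f(\nu)\rangle-\langle r(\mu),r(\nu)\rangle .
\end{aligned}
$$

**Definition 2.1.** A similarity $h$ has *dimension at most $K$* if $h(\mu,\nu)=\langle f(\mu),g(\nu)\rangle$ for some maps $f,g$ into $\mathbb R^K$.

The maps need not be continuous, bounded or computable. SIPS with $K$ features has dimension at most $K+2$. MIPS with $K_+$ positive and $K_-$ negative features has dimension at most $K_++K_-$.

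**Definition 2.2.** A similarity $h$ is *$\varepsilon$-faithful* if

$$d_W(\mu,\nu)+\varepsilon<d_W(\mu,\nu')\quad\Longrightarrow\quad h(\mu,\nu)>h(\mu,\nu').$$

Let $K(p,\varepsilon)$ be the least dimension of an $\varepsilon$-faithful similarity on $\mathcal P_p$.

Faithfulness is weaker than uniform approximation. It holds whenever $|\varphi(h)+d_W|\le\varepsilon/2$ for some nondecreasing link $\varphi$.

## 3 Previous study: Wasserstein similarities

Some neighboring problems are inexpensive. For $p=q=1$, the distance is the area between two distribution functions, and a grid gives a SIPS with $O(\varepsilon^{-2})$ features. The Chamfer distance $\int\operatorname{dist}(z,\operatorname{supp}\nu)\,d\mu(z)$ is linear in $\mu$, so a grid gives $O(1/\varepsilon)^p$ features. Jayaram et al. (2026) prove dimension lower bounds for its inner-product version.

For $d_W$ in general, there is the standard lookup-table bound.

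**Proposition 3.1.** For $0<\varepsilon<1$, some MIPS approximates $-d_W$ on $\mathcal P_p$ within $\varepsilon/2$ and satisfies

$$\log(K_++K_-)\le (p+q+1)(24/\varepsilon)^p\log(24/\varepsilon).$$

The proof is in Supplement B.1.

Most known obstructions concern metric distortion. Wasserstein spaces embed poorly into $L_1$ and Hilbert space (Khot and Naor, 2006; Naor and Schechtman, 2007; Andoni, Naor and Neiman, 2018). These results do not bound the dimension of MIPS, which represents every finite symmetric matrix exactly.

On the communication side, Andoni et al. (2008) proved a lower bound that is linear in the dimension of the ground Hamming cube, for constant-factor approximation. Andoni, Krauthgamer and Razenshteyn (2018) excluded constant-size sketches with constant approximation in the plane. We know of no earlier bound for unrestricted interaction that is polynomial in the cloud size at inverse-polylogarithmic accuracy.

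## 4 Wasserstein similarities

Section 4.1 states the main results. Section 4.2 describes the random model behind them, and Section 4.3 converts that model into distributions.

### 4.1 Fundamental limitation of inner-product models

**Theorem 4.1 (Dimension theorem).** There are absolute constants $c,C>0$, and for each $q\ge1$ a number $\varepsilon_0>0$, such that for all $p\ge2$ and $0<\varepsilon\le\varepsilon_0$,

$$c\min\{p\log(1/\varepsilon),\ \varepsilon^{-1/100}\}\ \le\ \log\log K(p,\varepsilon)\ \le\ Cp\log(1/\varepsilon).$$

In particular, $K(p,\varepsilon)=\exp(\varepsilon^{-\Theta(p)})$ for $\varepsilon\le\min\{\varepsilon_0,p^{-101}\}$. MIPS attains the upper bound.

**Theorem 4.2 (Dimension theorem for clouds).** Fix $q\ge1$. For every sufficiently large $N$, there is $p\le8\log_2N$ with the following property. Every similarity that is $(\log_2N)^{-46}$-faithful on the clouds of size at most $N$ in $\mathcal P_p$ has dimension at least $2^{N^{1/6}/8}$.

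Both theorems are proved in Supplement B.7.

If $-d_W$ were CPD on $\mathcal P_2$, then $d_W$ would be a squared Hilbert distance. Applying the Johnson–Lindenstrauss lemma to the net behind Proposition 3.1 would make $K(2,\varepsilon)$ polynomial in $1/\varepsilon$. Hence the first assertion of Proposition 4.3 in Okuno and Shimodaira (2018) fails for the Euclidean plane, in line with the known nonembeddability results. Theorem 4.1 gives the price of using MIPS instead.

### 4.2 Proposed construction

Moving one of $N$ points changes the earth mover's distance by $O(1/N)$. A reduction whose answer depends on one point therefore needs $\varepsilon=O(1/N)$, and its exponent cannot grow with $p$. We need a discrepancy that involves many points and is still hard to detect.

Let $T$ be a large integer. Throughout, $o(1)$ refers to $T\to\infty$, and

$$\eta=T^{-2},\qquad k=2^{T-2},\qquad n=2^{4T},\qquad m=\lfloor\eta n/2\rfloor .$$

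Consider a Markov chain $X_0,\dots,X_T$ with three *main* states: $\mathsf A$ (active), $\mathsf L$ (leak) and $\mathsf I$ (idle). It also has absorbing states $\mathsf D_1,\dots,\mathsf D_T$. It starts at $\mathsf A$ with probability $\eta$, and at $\mathsf I$ otherwise. Its transition probabilities $P_t$ at step $t$ are as follows.

| from \ to | $\mathsf A$ | $\mathsf L$ | $\mathsf I$ | $\mathsf D_t$ |
|---|---|---|---|---|
| $\mathsf A$ | $\eta^2$ | $\eta(1-\eta)$ | $0$ | $1-\eta$ |
| $\mathsf L$ or $\mathsf I$ | $\eta$ | $0$ | $1-\eta$ | $0$ |

Let $\pi_t$ be the law of $X_t$, restricted to states of positive probability. Put $\omega_t(a,a')=P_t(a,a')/\pi_t(a')$. Define two marking rules on the last layer:

$$\sigma_0\equiv\eta;\qquad \sigma_1(\mathsf A)=1,\quad\sigma_1(\mathsf L)=\sigma_1(\mathsf I)=0,\quad\sigma_1(\mathsf D_j)=\eta .$$

We use the states as hidden vertex types in a layered random graph, with edge probabilities proportional to $\omega_t$. Under $\sigma_1$, about $\eta n$ disjoint paths join active vertices of the first layer to marked vertices of the last. Under $\sigma_0$, the expected number is only $O(T\eta^2n)$. Yet no small tree distinguishes the two rules.

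**Lemma 4.1 (Equal tree statistics).** Let $H$ be a finite forest whose vertices lie in layers $0,\dots,T$ and whose edges join consecutive layers. Give each vertex $v$ in layer $t$ an independent type $X_v\sim\pi_t$. Let $S_0$ and $S_1$ be sets of vertices in layers $0$ and $T$, with $|S_0|<2^{T-1}$. Then

$$\mathbb E\Big[\prod_{u\in S_0}\big(1-2\cdot\mathbf 1\{X_u=\mathsf A\}\big)\prod_{uv\in H}\omega(X_u,X_v)\prod_{v\in S_1}\big(1-2\sigma_b(X_v)\big)\Big]$$

is the same for $b=0$ and $b=1$. Here $\omega=\omega_t$ for an edge from layer $t-1$ to layer $t$.

Among the main states, being active is independent of the previous state. Detecting activity in one layer thus takes two detections in the layer below. The absorbing states prevent shortcuts through higher layers. The proof is in Supplement B.2.

Recursive graphs that hide a matching from local exploration appear in Kapralov et al. (2020) and Behnezhad et al. (2023). Our rank bound needs the *exact* equality in Lemma 4.1.

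### 4.3 Representation of flows by distributions

**Definition 4.1.** A *network* is a finite directed acyclic graph with out-degrees at most two. It has disjoint sets of sources, with no incoming arcs, and sinks, with no outgoing arcs. Other nodes are *internal*. Its *flow* is the maximum number of node-disjoint source–sink paths.

- In a *switching network*, some arcs carry switches $e\in E$. A setting $z\in\{\pm1\}^E$ opens $e$ when $z_e=-1$. Only paths whose switches are all open count toward $\mathrm{flow}(z)$.
- In a *two-party network*, Alice and Bob own disjoint sets of internal nodes of out-degree one. Their inputs $x$ and $y$, from finite sets, determine which of their own nodes are open. Only paths avoiding closed nodes count toward $\mathrm{flow}(x,y)$.

Write $\chi_S(z)=\prod_{e\in S}z_e$, and let $U$ be the uniform distribution on settings.

**Proposition 4.1.** There is a switching network with $m$ sources and $O(nT^{42})$ nodes and switches, together with distributions $\alpha_0,\alpha_1$ on its settings, such that for large $T$:

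(a) With probability $1-o(1)$, the flow equals $m$ under $\alpha_1$, and is at most $m/4$ under each of $\alpha_0$ and $U$.

(b) $|\mathbb E_{\alpha_1}\chi_S-\mathbb E_{\alpha_0}\chi_S|\le e^{-Tk/2}$ whenever $|S|\le k$.

To pass from trees to all subgraphs, we split the graph into $M$ hidden components and extrapolate to $M=0$, where cycles vanish. The number of components was used as a polynomial variable by Ambainis et al. (2011), following Aaronson and Shi (2004). The extrapolation nodes follow Špalek (2008). Edges are encoded by the randomized routing of Valiant and Brebner (1981). The proof is in Supplement B.3.

**Proposition 4.2.** For large $T$, there are a two-party network with $V\le2^{6T-1}$ nodes and numbers $F_0,F_1$, with $F_1-F_0\ge2T^{-45}V$, that have the following property. If $u_x,v_y\in\mathbb R^K$ satisfy

$$\langle u_x,v_y\rangle>0\ \text{ when }\mathrm{flow}(x,y)\ge F_1,\qquad \langle u_x,v_y\rangle<0\ \text{ when }\mathrm{flow}(x,y)\le F_0,$$

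then $K>2^k$.

This step adapts established sign-rank methods. They are the normalization of Forster (2002), the pattern matrices of Sherstov (2011), the smoothing of Razborov and Sherstov (2010), and the gap-majority amplification of Bouland et al. (2017). A direct proof is in Supplement B.4.

**Proposition 4.3.** Consider a two-party network with $V$ nodes, of which $V_{\rm int}$ are internal. Let $Q\ge2^{12}$ and $w\ge1$ be integers with $Q^{w/12}\ge2V$, and put $\zeta=2^{-17}Q^{-6}$. There are clouds $\mu_x,\nu_y\in\mathcal P_{7w+4}$, all of one size $N\le2V$, such that

$$d_W(\mu_x,\nu_y)=\sqrt2\,\Big(1-\zeta\,\frac{V_{\rm int}+\mathrm{flow}(x,y)}{N}\Big)^{1/q}.$$

The proof is in Supplement B.5. The loss $Q^{-6}$ does not depend on $w$, while the network may have size exponential in $w$. This puts the factor $p$ in the top exponent of Theorem 4.1. Dimensions $2\le p\le10$ are handled by a simpler planar construction in Supplement B.6.

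## 5 Conclusion

Inner-product models can imitate the Wasserstein distance, but a uniform guarantee requires $\exp(\varepsilon^{-\Theta(p)})$ features. Bias terms, negative directions, monotone links and deeper encoders do not change this order.

The result concerns the worst case, and its constants are large. It does not rule out good embeddings of structured data. Two questions remain open: the exact constant in the top exponent, and the growth in $p$ when $\varepsilon$ is fixed.

## A Further extension beyond inner products: Communication

**Corollary A.1.** Alice and Bob each hold a cloud as in Theorem 4.2. Any randomized protocol that estimates their distance within $\frac12(\log_2N)^{-46}$, with probability at least $2/3$, communicates $\Omega(N^{1/6})$ bits. Public coins and any number of rounds are allowed.

*Proof.* Restrict to the clouds $\mu_x,\nu_y$ of Supplement B.7, whose indices have $O(N)$ bits. The protocol distinguishes $\mathrm{flow}\ge F_1$ from $\mathrm{flow}\le F_0$. By Newman (1991), private coins suffice, with $O(\log N)$ more bits and success probability $3/5$.

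In a private-coin protocol, the probability of each transcript is a function of $x$ times a function of $y$. With $s$ bits, including the answer, the matrix of acceptance probabilities therefore has rank at most $2^s$. Subtracting $1/2$ and applying Proposition 4.2 gives $2^s+1>2^k$, where $k\ge N^{1/6}/8$. ∎

The distances in this family are close to $\sqrt2$, so the bound also holds for relative error $1/\mathrm{polylog}\,N$. For streaming algorithms, it bounds the product of memory and number of passes.

# Supplementary Material

## B Proofs

### B.1 Proof of Proposition 3.1

Take an $\varepsilon/8$-net of the ball with $s\le(24/\varepsilon)^p$ points, and move all mass to nearest net points. Let $L=\lceil s(16/\varepsilon)^q\rceil$. Round the masses down to multiples of $1/L$, and put the remainder at one net point. This moves mass at most $s/L$ by distance at most $2$, which costs at most $\varepsilon/8$ in $d_W$.

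Every measure is thus within $\varepsilon/4$ of one of at most $(L+1)^s$ measures, and $L+1\le(24/\varepsilon)^{p+q+1}$. The matrix of $-d_W$ on these measures is symmetric. Diagonalizing it gives a MIPS with at most $(L+1)^s$ features. Give each measure the features of its rounding. The error is at most $\varepsilon/2$. ∎

### B.2 Proof of Lemma 4.1

Write $\mathcal M=\{\mathsf A,\mathsf L,\mathsf I\}$. The transition table gives

$$P_t(a,\mathsf A)=\eta\,P_t(a,\mathcal M)\quad\text{for every state }a.\tag{1}$$

For $j\le t$, let $C_{j,t}=\mathcal M\cup\{\mathsf D_{j+1},\dots,\mathsf D_t\}$. Along the chain, $X_t\in C_{j,t}$ if and only if $X_j\in\mathcal M$.

Call a function $f$ on layer $t$ *balanced* if $f(\mathsf A)=\mathbb E[f(X_t)\mid X_t\in\{\mathsf L,\mathsf I\}]$. For an integer $s\ge0$, say that $f$ has *cost $s$* if both of the following hold.

(i) If $s<2^t$, then $f$ is balanced.

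(ii) If $0\le j<t$ and $s<2^j$, then $f$ is constant on $C_{j,t}$.

Constants have cost $0$, and every function on layer $0$ has cost $1$. We check three rules.

*Costs add under products.* Property (ii) is immediate. Suppose the total cost is below $2^t$. If $t=0$, all factors are constant. If $t\ge1$, at most one factor has cost at least $2^{t-1}$. That factor is balanced, and the others are constant on $\mathcal M$ by (ii). So the product is balanced.

*The map $f\mapsto g=\mathbb E[f(X_{t-1})\mid X_t=\cdot\,]$ preserves cost.* By (1), the law of $X_{t-1}$ given $X_t=\mathsf A$ equals its law given $X_t\in\{\mathsf L,\mathsf I\}$. Hence $g$ is always balanced. Property (ii) for $j\le t-2$ is inherited from $f$.

Now let $j=t-1$ and $s<2^{t-1}$, so that $f$ is balanced. The states $\mathsf L$ and $\mathsf I$ have the same transition row. Given any value of $X_t$ in $C_{t-1,t}$, the law of $X_{t-1}$ is therefore a mixture of the point mass at $\mathsf A$ and $\pi_{t-1}(\cdot\mid\{\mathsf L,\mathsf I\})$. Hence $g=f(\mathsf A)$ on $C_{t-1,t}$.

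*The map $f\mapsto g=\mathbb E[f(X_{t+1})\mid X_t=\cdot\,]$ preserves cost.* If $j\le t$ and $s<2^j$, then $f$ is constant on $C_{j,t+1}$, so $g$ is constant on $C_{j,t}$. This gives (ii), and the case $j=t$ gives (i).

The expectation in the lemma factorizes over components, so assume that $H$ is a tree. Root it and integrate out the vertices from the leaves. Each vertex multiplies its own factor by the functions received from its children. It then sends the result to its parent through one of the two maps above.

For $b=0$, the factors at $S_1$ are constants. Every function sent then has cost equal to the number of vertices of $S_0$ in its subtree, which is below $2^{T-1}$.

We show by induction that the same functions are sent for $b=1$. Only a vertex of $S_1$ needs attention. The product $f$ of its incoming functions is the same as for $b=0$, so it is constant on $\mathcal M$ by (ii). By (1) and the definition of $\sigma_1$,

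$$\mathbb E[\sigma_1(X_T)f(X_T)\mid X_{T-1}]=\eta\,\mathbb E[f(X_T)\mid X_{T-1}].$$

The outgoing function is therefore unchanged. If the vertex is the root, take expectations in this identity. ∎

### B.3 Proof of Proposition 4.1

We have $\pi_t(\mathsf A)=\eta\,\pi_t(\mathcal M)$ and $\pi_t(\mathcal M)\ge(1-\eta)^t\ge1-1/T$. For large $T$, every state in the support of $\pi_t$ thus has probability at least $\eta^2/2$. Consequently,

$$\omega_t\le2\eta^{-2},\qquad\omega_t(\mathsf A,\mathsf A)\ge\eta,\qquad\pi_t(\mathsf L)\le\eta^2,\qquad\pi_t(\mathsf D_j)\le\eta .$$

Put $J=Tk$ and $D=2\eta^{-8}$. Let $B$ be the least power of two with $B\ge\eta^{-20}$.

**Step 1: Random graphs.** Take disjoint layers $V_0,\dots,V_T$ of size $n$. Fix $b\in\{0,1\}$ and an integer $1\le M\le1+TJ^2$. Give each $v\in V_t$ a type $X_v\sim\pi_t$ and a uniform color $\gamma_v\in\{1,\dots,M\}$, all independently.

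Given these, join $u\in V_{t-1}$ to $v\in V_t$ independently with probability

$$r_{uv}=\eta^{-6}\,\frac Mn\,\mathbf 1\{\gamma_u=\gamma_v\}\,\omega_t(X_u,X_v)\ \le\ \frac{DM}n\ \le\ 1.$$

Mark the vertices of $V_0$ that have type $\mathsf A$. Mark each $v\in V_T$ independently with probability $\sigma_b(X_v)$. Let $Y$ be the maximum number of vertex-disjoint paths that meet each layer once and have both ends marked.

Suppose $M=1$ and $b=0$. Each such path either visits a vertex of type $\mathsf L$, or ends at a marked vertex of type $\mathsf A$ or $\mathsf D_j$. Hence

$$\mathbb EY\le T\eta^2n+(T+1)\eta^2n=o(\eta n).\tag{2}$$

Suppose $M=1$ and $b=1$. Let $A_t$ be the set of vertices of type $\mathsf A$ in $V_t$. With probability $1-o(1)$, every $A_t$ has size at least $0.9\eta n$. Also, any two subsets of $A_{t-1}$ and $A_t$ of size at least $\eta^2n$ are joined by an edge, except with probability at most $T4^ne^{-n/\eta}$.

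Start $\lfloor0.9\eta n\rfloor$ paths in $A_0$. Extend them to each successive $A_t$ by a maximal matching. At least as many vertices of $A_t$ as path ends remain unmatched, so each step loses fewer than $\eta^2n$ paths. All of $A_T$ is marked. Therefore

$$Y\ge0.8\eta n\quad\text{with probability }1-o(1).\tag{3}$$

**Step 2: A fixed network.** The Beneš network has nodes $(i,\xi)$ with $0\le i\le8T$ and $\xi\in\{0,1\}^{4T}$. An arc into level $i$ keeps or flips one bit of $\xi$. This is bit $i$ if $i\le4T$, and bit $8T+1-i$ otherwise.

An input, a middle node and an output determine a unique path. Every bijection from inputs to outputs can be realized by node-disjoint paths (Leighton, 1992, Section 3.2).

Build the network as follows.

- Between $V_{t-1}$ and $V_t$, place $B$ Beneš networks, called *planes*. Put two switches on every arc of every plane.
- Join each $u\in V_{t-1}$ by a binary tree to its input in every plane. Join each output to its vertex of $V_t$. These arcs have no switches.
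- Join each vertex of $V_T$ to its own sink by an arc with one switch.
- Before $V_0$, place one Beneš network without switches, and declare $m$ of its inputs to be the sources. Join its outputs to the vertices of $V_0$ by arcs with one switch each.

There are $O(T^2Bn)=O(nT^{42})$ nodes and switches.

Under $U$, a plane arc is open with probability $1/4$. The expected number of open paths from $V_0$ to $V_1$ is $Bn2^{8T}4^{-8T}=B/n$. So the flow is zero with probability $1-o(1)$.

**Step 3: Encoding the graph.** For each edge $uv$ of the random graph, independently choose a uniform plane and a uniform middle node. They determine a *route* in that plane. Open the switches on a plane arc if an odd number of routes use it. Open the switch at a vertex of $V_0$ or $V_T$ if the vertex is marked. Let $P_{b,M}$ be the law of this setting.

We need the following load bound. Condition on types and colors, and suppose that all row and column sums of $(r_{uv})$ between consecutive layers are at most $D'$. Then

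$$\mathbb E[\text{number of routes through a given plane node}]\le D'/B.\tag{4}$$

Indeed, a node at level $i\le4T$ is accessible from $2^i$ inputs. A route from any one of them visits it with probability $2^{-i}/B$. The second half is symmetric.

Let $M=1$, so that $D'=D$ is allowed. Call a route *dirty* if it meets another route. Let $Z$ count the nodes on dirty routes. Distinct pairs $uv$ are conditionally independent, so the expected number of ordered pairs of distinct routes through a node is at most $(D/B)^2$. Thus

$$\mathbb EZ\le(8T+1)^2\,TBn\,(D/B)^2=o(\eta n).$$

A route that is not dirty is open, and no other open plane arc touches it. Open paths that avoid the $Z$ nodes therefore correspond to paths of the random graph. Using the Beneš network at the front, we obtain

$$\min\{m,Y-Z\}\le\mathrm{flow}\le\min\{m,Y+Z\}.$$

Now apply (2), (3) and Markov's inequality. With probability $1-o(1)$, the flow equals $m$ under $P_{1,1}$ and is at most $m/4$ under $P_{0,1}$.

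**Step 4: A polynomial in $M$.** Fix a set $S$ of at most $k$ switches. Let $S_0\subseteq V_0$ and $S_1\subseteq V_T$ be the vertices whose switches lie in $S$. Let $\theta_{uv}$ be the probability that a random route from $u$ to $v$ contains an odd number of switches of $S$. Given types and colors, the expectation of $\chi_S$ is

$$\prod_{u\in S_0}\big(1-2\cdot\mathbf 1\{X_u=\mathsf A\}\big)\prod_{v\in S_1}\big(1-2\sigma_b(X_v)\big)\prod_{uv}(1-2\theta_{uv}r_{uv}).\tag{5}$$

Expand the last product as a sum over edge sets $H$. Let $\Phi_b(M)$ be the expectation of (5) after discarding the terms with $|H|>J$.

Suppose $H$ covers $v(H)$ vertices and has $c(H)$ components. Then

$$\mathbb E\prod_{uv\in H}M\,\mathbf 1\{\gamma_u=\gamma_v\}=M^{|H|-v(H)+c(H)}.$$

The exponent is nonnegative, and it is zero exactly when $H$ is a forest. Hence $\Phi_b$ is a polynomial of degree at most $J$ whose constant term involves only forests. Treat uncovered vertices of $S_0\cup S_1$ as isolated vertices. Since $|S_0|\le k<2^{T-1}$, Lemma 4.1 gives

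$$\Phi_0(0)=\Phi_1(0).\tag{6}$$

It remains to bound the discarded terms. Let $\mathcal G$ be the event that each color occurs at most $2n/M$ times in each layer. On $\mathcal G$, (4) holds with $D'=2D\le B$, so $\sum\theta_{uv}r_{uv}\le k$. The truncation error is then at most

$$\sum_{j>J}\frac{(2k)^j}{j!}\le e^{-J+2ek}\le e^{-(T-6)k}.$$

Outside $\mathcal G$, (4) with $D'=DM$ gives $\sum\theta_{uv}r_{uv}\le kM$. The error is then at most $1+e(2kM)^J=\exp(O(T^2k))$. The Chernoff bound gives

$$\Pr(\mathcal G^c)\le(T+1)Me^{-n/(3M)}\le\exp(-\Omega(k^2/T^3)),$$

because $n\ge k^4$ and $M\le2T^3k^2$. For large $T$, it follows that

$$|\mathbb E_{P_{b,M}}\chi_S-\Phi_b(M)|\le2e^{-(T-6)k}.\tag{7}$$

**Step 5: Extrapolation.** Put $M_j=1+Tj^2$ for $0\le j\le J$. Every polynomial $\Phi$ of degree at most $J$ satisfies

$$\Phi(0)=\sum_jc_j\Phi(M_j),\qquad c_j=\prod_{i\ne j}\frac{M_i}{M_i-M_j}.$$

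For $j\ge1$,

$$|c_j|\le\frac{e^{2/T}}{Tj^2}\prod_{1\le i\le J,\ i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{e^{2/T}}{Tj^2}\cdot\frac{2(J!)^2}{(J-j)!\,(J+j)!}\le\frac{2e^{2/T}}{Tj^2}.$$

Since $\sum_jc_j=1$, we have $\sum_{j\ge1}|c_j|=O(1/T)$ and $c_0=1+O(1/T)$. Write $c_j^\pm$ for the positive and negative parts, and define

$$\alpha_b=\frac{\sum_j\big(c_j^+P_{b,M_j}+c_j^-P_{1-b,M_j}\big)}{\sum_j|c_j|}.$$

This mixture gives weight $1-O(1/T)$ to $P_{b,1}$, so (a) follows from Steps 2 and 3. By (6) and (7), the difference in (b) is at most $4e^{-(T-6)k}\le e^{-Tk/2}$. ∎

### B.4 Proof of Proposition 4.2

Take $R=8k$ disjoint copies of the network in Proposition 4.1. Put

$$F_1=\tfrac34Rm,\qquad F_0=\tfrac12Rm,\qquad\delta=2^{-29},\qquad\lambda=2^{-58},\qquad\rho=2^{-48k}.$$

Call a setting *high* if its flow is at least $F_1$, and *low* if its flow is at most $F_0$.

**Step 1: Sharing the switches.** Let $\Sigma=\{\pm1\}\times\mathbb F_2^{116}$ and $G((a,\xi),(a',\xi'))=aa'(-1)^{\xi\cdot\xi'}$. Every row and column of $G$ has mean zero. As an integral operator for the uniform measure, $G$ has norm $\lambda$.

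For each switch $e$, give Alice $x_e\in\Sigma$ and Bob $y_e\in\Sigma$, and set $z_e=G(x_e,y_e)$. Replace the switch by a binary tree with leaves indexed by $\Sigma$. Leaf $s$ belongs to Alice and is open when $x_e=s$. It is followed by a node of Bob that is open when $G(s,y_e)=-1$. All these branches merge into one node.

This gadget passes one path if $z_e=-1$, and none otherwise. The resulting two-party network has the same flow and $V=O(RnT^{42})$ nodes. For large $T$, we get $V\le2^{6T-1}$ and $F_1-F_0\ge2T^{-45}V$.

**Step 2: Normalization.** We use the following theorem of Forster (2002). Take at least $K$ vectors in $\mathbb R^K$, finitely many, with any $K$ of them linearly independent. Then an invertible linear map, followed by rescaling each vector to unit length, makes the average of $uu^\top$ equal to $I/K$.

Suppose that $u_x,v_y$ satisfy the sign conditions with $K\le2^k$. Alice has more than $2^k$ inputs. A small perturbation puts the $u_x$ in general position, makes the $v_y$ nonzero, and preserves the strict inequalities. Apply Forster's map to the $u_x$ and its inverse transpose to the $v_y$, and normalize all vectors.

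Then $h(x,y)=\langle u_x,v_y\rangle$ satisfies $|h|\le1$. For uniform independent $x,y$, it also satisfies $\mathbb E|h|\ge\mathbb Eh^2=1/K$.

Under this distribution, $z$ is uniform. Put $F(z)=\mathbb E[h\mid z]$. Then $|F|\le1$, and $F$ is positive on high settings and negative on low settings. Its Fourier coefficients are

$$\widehat F(S)=\mathbb E\Big[\langle u_x,v_y\rangle\prod_{e\in S}G(x_e,y_e)\Big].$$

Write $u=\sum_Su^S$ for the orthogonal decomposition in which $u^S$ depends only on the coordinates in $S$ and has mean zero in each of them. Decompose $v$ likewise. The properties of $G$ give $|\widehat F(S)|\le\lambda^{|S|}\|u^S\|_{L^2}\|v^S\|_{L^2}$. By Cauchy–Schwarz,

$$\sum_S|\widehat F(S)|\le1,\qquad\sum_{|S|>k}|\widehat F(S)|\le\lambda^k.\tag{8}$$

**Step 3: $F$ is small near $\alpha_0$.** Let $\beta_b=(1-\delta)\alpha_b+\delta U$. For large $T$, a copy drawn from $\beta_1$ has flow $m$ except with probability at most $2\delta$. A copy drawn from $\beta_0$ or $U$ has flow at most $m/4$ except with probability at most $2\delta$.

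More than $R/4=2k$ exceptions occur with probability at most $2^R(2\delta)^{2k}=\rho$. Every copy has flow between $0$ and $m$. So, except with probability $\rho$, the setting is high under $\beta_1^{\otimes R}$ and low under each of $\beta_0^{\otimes R}$ and $U^{\otimes R}$. In particular,

$$\mathbb E_{U^{\otimes R}}F=\mathbb Eh\le-1/K+2\rho.\tag{9}$$

Characters factorize over the copies. Proposition 4.1(b) and (8) therefore give

$$\big|\mathbb E_{\beta_1^{\otimes R}}F-\mathbb E_{\beta_0^{\otimes R}}F\big|\le Re^{-Tk/2}+2\lambda^k\le\rho .$$

The first expectation is at least $-\rho$, so the second is at least $-2\rho$. The positive part of $F$ has mean at most $\rho$ under $\beta_0^{\otimes R}$. Hence

$$\mathbb E_{\beta_0^{\otimes R}}|F|\le4\rho.\tag{10}$$

**Step 4: Extrapolation to $U$.** For $\Lambda\subseteq\{1,\dots,R\}$, let $\psi(\Lambda)$ be the mean of $F$ when the copies in $\Lambda$ follow $U$ and the others follow $\alpha_0$. If $|\Lambda|\le k$, this product measure has weight at least $\delta^k2^{-R}$ in the mixture $\beta_0^{\otimes R}$. By (10),

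$$|\psi(\Lambda)|\le4\rho\,\delta^{-k}2^R=4\cdot2^{-11k}\qquad(|\Lambda|\le k).$$

A character of degree at most $k$ involves at most $k$ copies. By (8), $\psi$ is thus uniformly within $\lambda^k$ of a multilinear polynomial of degree at most $k$ in the indicator vector of $\Lambda$.

This polynomial has at most $2^R$ coefficients. Each is an alternating sum of at most $2^k$ of its values on sets of size at most $k$. Therefore

$$\big|\mathbb E_{U^{\otimes R}}F\big|=|\psi(\{1,\dots,R\})|\le\lambda^k+2^{9k}\big(4\cdot2^{-11k}+\lambda^k\big)\le5\cdot4^{-k}.$$

Together with (9), this gives $1/K\le5\cdot4^{-k}+2\rho<2^{-k}$, a contradiction. ∎

### B.5 Proof of Proposition 4.3

**Step 1: From flow to matching.** We use the standard splitting of nodes. Create a left vertex $v^+$ for each node other than a sink, and a right vertex $v^-$ for each node other than a source. Join $u^+$ to $v^-$ for each arc $uv$. Join $v^+$ to $v^-$ for each internal node $v$.

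For each node of Alice, add a spare left vertex adjacent only to $v^-$. For each node of Bob, add a spare right vertex adjacent only to $v^+$. Every left vertex has degree at most three, and there are at most $2V$ right vertices.

Let $A_x$ consist of the vertices $v^+$, with the spare substituted at each closed node of Alice. Define $B_y$ from the vertices $v^-$ in the same way. The sizes $n_A$ and $n_B$ of these sets do not depend on the inputs. A substitution has the effect of deleting the outgoing arcs, or the incoming arcs, of the closed node.

The maximum matching between $A_x$ and $B_y$ has size

$$V_{\rm int}+\mathrm{flow}(x,y).\tag{11}$$

To see this, match the two copies of every internal node. Families of disjoint augmenting paths for this matching correspond exactly to families of disjoint open source–sink paths. A matching that is larger by $j$ yields $j$ such augmenting paths in the symmetric difference.

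**Step 2: Placing the vertices.** Assign to each right vertex $b$ a word $c_b\in\{1/Q,2/Q,\dots,1\}^w$, so that distinct words agree in at most $w/6$ places. A chosen word excludes at most $2^wQ^{5w/6}$ words. Greedy selection thus provides at least $(Q^{1/6}/2)^w\ge Q^{w/12}\ge2V$ words.

For a left vertex $a$, define

$$s(a,b)=\frac1w\sum_{i=1}^w\ \prod_{b'\text{ adjacent to }a}(c_{b,i}-c_{b',i})^2 .$$

If $a$ and $b$ are adjacent, then $s(a,b)=0$. Otherwise, $c_b$ differs from the words of all neighbors of $a$ in at least $w/2$ common places, so $s(a,b)\ge Q^{-6}/2$.

Each summand is a polynomial in $c_{b,i}$ of degree at most six. Its coefficients have absolute sum at most $64$. Hence $s(a,b)=\langle f_a,g_b\rangle$ with $f_a,g_b\in\mathbb R^{7w}$, $\|f_a\|\le64$ and $\|g_b\|\le\sqrt7$.

Place $a$ at $(f_a/128,*,0,0,0)$ and $b$ at $(-g_b/128,0,*,0,0)$. Each $*$ is chosen to give a unit vector. Their squared distance is $2+2^{-13}s(a,b)$.

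Measure $q$-th powers of distances in units of $2^{q/2}$. An adjacent pair then costs $1$. Any other left–right pair costs at least $(1+4\zeta)^{q/2}\ge1+\zeta$.

**Step 3: Dummy points.** Choose unit vectors $a_*,b_*$ supported on the last two coordinates, whose mutual cost is $1-\zeta$. Each has cost $1$ to every point placed in Step 2.

Let $\mu_x$ consist of $A_x$ and $n_B$ copies of $a_*$. Let $\nu_y$ consist of $B_y$ and $n_A$ copies of $b_*$. Both have size $N=n_A+n_B\le2V$.

By Birkhoff's theorem, some optimal coupling is a bijection of the two lists. A bijection with $j$ pairs in $A_x\times B_y$ has exactly $j$ pairs $(a_*,b_*)$. If $j'$ of the former pairs are adjacent, its total cost is at least

$$N+\zeta(j-j')-\zeta j=N-\zeta j'.$$

Equality holds when $j=j'$. The minimum cost is therefore $N-\zeta(V_{\rm int}+\mathrm{flow}(x,y))$, by (11). ∎

### B.6 The planar case

**Lemma B.1.** There is an absolute $c>0$ such that $K(2,\varepsilon)\ge\exp(c(q\varepsilon)^{-1/6})$ for all sufficiently small $\varepsilon$.

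*Proof.* Consider a formula with binary AND and OR gates and $s$ leaves, each a literal of $x$ or of $y$. We draw its series–parallel network as an induced subgraph of $\mathbb Z^2$.

Each drawing lies in a box $[0,a]\times[0,b]$ with $a$ odd and $b$ even. It is directed from $(0,0)$ to $(a,0)$. Call a site odd or even according to its coordinate sum. Paths will branch only at odd sites and merge only at even sites.

- **Leaf.** Use the path from $(0,0)$ to $(5,0)$ in the box $[0,5]\times[0,2]$. For a false literal of Alice, replace $(3,0)$ by $(2,1)$. For a false literal of Bob, replace $(2,0)$ by $(3,1)$.
- **AND.** Translate the second drawing by $(a_1+3,0)$, and join the two along the horizontal axis.
- **OR.** Translate the drawings by $(4,0)$ and $(4,b_1+2)$. Put $a'=\max(a_1,a_2)+7$. Extend the terminals of each drawing horizontally to columns $1$ and $a'$, and join the two rows along these columns. Add the terminals $(0,0)$ and $(a'+1,0)$.

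The spacing creates no extra adjacencies, and the final box has sides $O(s)$. Add $(-1,0)$ as the source and $(a+1,0)$ as the sink.

Before the replacements, pair each even site other than the sink with its unique successor, as $(v^-,v^+)$. This identifies the drawing with the bipartite graph in Step 1 of Supplement B.5, and the replacements with its spares. By (11), the odd and even sites have a perfect matching by unit edges exactly when the formula is true.

Let $\mu_x$ and $\nu_y$ be uniform on the odd and even sites. Each has $N=O(s^2)$ points. An odd site and an even site are at distance $1$ or at least $\sqrt5$. So $d_W^q=1$ if the formula is true, and $d_W^q\ge1+1/N$ otherwise. After scaling into the unit disk, the gap in $d_W$ is $\Omega(1/(qs^3))$.

The inner product modulo two of $j$-bit strings has such a formula with $s=O(j^2)$. Choose $j=\Theta((q\varepsilon)^{-1/6})$ so that the gap exceeds $\varepsilon$.

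For each $x$, an $\varepsilon$-faithful similarity ranks all true inputs $y$ above all false ones. Subtracting a separating threshold that depends on $x$ adds at most one to the dimension. Every real matrix with the sign pattern of a Hadamard matrix of order $2^j$ has rank at least $2^{j/2}$ (Forster, 2002). Hence $K(2,\varepsilon)+1\ge2^{j/2}$. ∎

### B.7 Proofs of Theorems 4.1 and 4.2

Let $T$ be large, and let $Q\ge2^{12}$ and $w$ satisfy $Q^{w/12}\ge2^{6T}$. Apply Proposition 4.3 to the network of Proposition 4.2. The resulting clouds have size at most $2^{6T}$.

The derivative of $(1-t)^{1/q}$ has absolute value at least $1/q$ on $[0,1)$. So every distance with $\mathrm{flow}\le F_0$ exceeds every distance with $\mathrm{flow}\ge F_1$ by at least

$$\Delta=2^{-17}Q^{-6}T^{-45}/q.$$

Let $h$ have dimension $K$ and be $\varepsilon$-faithful on these clouds, with $\varepsilon<\Delta$. For each $x$, a threshold $\tau_x$ strictly separates the two groups of values $h(\mu_x,\nu_y)$. The function $h(\mu_x,\nu_y)-\tau_x$ has dimension at most $K+1$. Proposition 4.2 gives

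$$K\ge2^{2^{T-2}}.\tag{12}$$

*Proof of Theorem 4.2.* Take $T=\lfloor\frac16\log_2N\rfloor$, $Q=2^{12}$ and $w=6T$. For large $N$, we have $p=42T+4\le8\log_2N$ and $\Delta>(\log_2N)^{-46}$. Since $2^{T-2}\ge N^{1/6}/8$, the claim follows from (12). ∎

*Proof of Theorem 4.1.* The upper bound follows from Proposition 3.1, once $\varepsilon_0$ is small in terms of $q$. For $2\le p\le10$, the lower bound follows from Lemma B.1, because $K(p,\varepsilon)\ge K(2,\varepsilon)$.

For $p\ge11$, take

$$w=\Big\lfloor\frac{p-4}7\Big\rfloor,\qquad Q=\lfloor\varepsilon^{-1/12}\rfloor,\qquad T=\Big\lfloor\min\Big\{\frac{w\log_2Q}{72},\ \varepsilon^{-1/100}\Big\}\Big\rfloor .$$

Then $7w+4\le p$ and $Q^{w/12}\ge2^{6T}$. Both $Q$ and $T$ tend to infinity as $\varepsilon\to0$, uniformly in $p$. Also, $\Delta\ge2^{-17}\varepsilon^{0.95}/q>\varepsilon$ for small $\varepsilon$.

By (12), $\log\log K(p,\varepsilon)=\Omega(T)$, which is the stated lower bound. Finally, if $\varepsilon\le p^{-101}$ and $\varepsilon$ is small enough, then $p\log(1/\varepsilon)\le\varepsilon^{-1/100}$, so the two bounds have the same order. ∎
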